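# Partially Quadratic Lyapunov Functions Exist for Every Locally Asymptotically Stable $C^1$ System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Ordinary Differential Equation (ODE) in $n$ variables whose linearization at an equilibrium has $k\ge1$ eigenvalues on the imaginary axis. Jones and Peet proved that local asymptotic stability can be certified by a Lyapunov Function (LF) that is quadratic in $n-k$ variables, provided the dynamics on the center manifold satisfy an additional hypothesis. We prove this for every $C^1$ vector field, without that hypothesis and without block diagonalizing the linearization. For polynomial vector fields we show that, on sufficiently small balls, any strict Sum-of-Squares (SOS) certificate can be replaced by a partially quadratic one with explicit degree bounds. When $k\le2$, such a certificate exists whenever an analytic LF does. Finally, all locally asymptotically stable polynomial ODEs with a given linearization have such a certificate if and only if the eigenvalues on the imaginary axis are a simple zero or a simple nonzero conjugate pair.

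## I. Introduction

Eigenvalues on the imaginary axis appear whenever a model sits at the threshold of a bifurcation or is damped only by its nonlinear terms. The linearization then cannot decide stability, and one looks for a LF, often by SOS programming. The cost of this search grows quickly with the number of states, so it matters how much structure can be imposed on the LF in advance.

Jones and Peet [1] proposed searching over *partially quadratic* functions,
$$V(y,z)=J(y)+z^\top H(y)+z^\top Pz,\tag{1}$$
where $y\in\mathbb R^k$, $z\in\mathbb R^{n-k}$ and $P$ is constant and positive definite. Their converse theorem [1, Thm. 3] is stated in coordinates that block diagonalize the linearization. It assumes that the ODE $\dot y=g(y)$ on the center manifold has a LF $W$ with
$$\nabla W(y)^\top g(y)\le-c_1\alpha(|y|)^2,\qquad|\nabla W(y)|\le c_2\alpha(|y|),\tag{2}$$
for some nonnegative function $\alpha$, where the proof uses $c_1,c_2>0$. They deduce an unconditional result for $k=1$, and ask under which conditions an SOS partially quadratic LF exists.

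Several other results are close to this question. The function $W(y)+\sqrt{w^\top Pw}$ in [2], where $w$ is the displacement from the center manifold, does not need (2), but it is neither differentiable nor partially quadratic. For a simple zero eigenvalue or a simple imaginary pair, constructions quadratic in the noncritical variables go back to Lyapunov and Malkin [3], and Fu and Abed [4] give explicit cubic and quartic LFs. Converse SOS theorems are known for exponentially stable systems [5] and for certain homogeneous and planar systems [6]. On the other hand, stable planar polynomial systems with zero linearization may have no analytic LF [7]–[9]. Gasanov [10] recently obtained polynomial LFs for some systems with two oscillatory modes, and nonexistence results for planar and five-dimensional systems.

This paper makes four contributions, all local.

1. Every locally asymptotically stable $C^1$ system has a LF of the form (1), where $z$ may be taken to be $n-k$ of the original state variables (Thm. 2). Hypothesis (2) can fail for such systems, and $C^1$ cannot be weakened to differentiable and Lipschitz (Exs. 1 and 2).
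2. If a $C^\infty$ system has a $C^m$ LF $U$ with $U,-\dot U\ge c|x|^m$, for $m$ even, then it has a partially quadratic polynomial LF of degree at most $m$ (Thm. 3). This degree is optimal (Ex. 3).
3. For polynomial systems and small radii, the strict SOS stability test is equivalent to its partially quadratic restriction, and to a test in only $k$ variables (Thm. 4). For $k\le2$ it succeeds whenever an analytic LF exists (Cor. 1).
4. We determine all linearizations for which stability of a polynomial system guarantees an SOS partially quadratic certificate (Thm. 5).

## II. Notation

We write $|x|$ for the Euclidean norm, and $M\succ N$ if $M-N$ is positive definite. Functions, and inequalities between them, are considered on a sufficiently small neighbourhood of the origin. The Taylor polynomial of degree $m$ of $p$ at $0$ is $T_mp$. The set $\mathbb R_m[y]$ consists of the polynomials in $y$ of degree at most $m$, and $\Sigma_{2m}[y]$ of the sums of their squares. By $\Sigma(a,b)$ we mean the sums of squares of polynomials in $(y,z)$ with total degree at most $a$ and degree at most $b$ in $z$.

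## III. ODEs and Center Manifolds

We study the ODE
$$\dot x=f(x),\qquad x\in\mathbb R^n,\quad f(0)=0,\tag{3}$$
with solution map $\phi(x,t)$. For a function $p$ we put $\dot p=Dp\,f$.

*a) Lyapunov functions:* A LF is a $C^1$ function $V$ with $V(0)=0$ such that $V>0$ and $\dot V<0$ for small $x\ne0$. For even $m\ge2$, a LF has *order $m$* if it is $C^m$ and both $V$ and $-\dot V$ are at least $c|x|^m$ for some $c>0$. We call the ODE Locally Asymptotically Stable (LAS) if the origin is asymptotically stable.

**Theorem 1** (Lyapunov, Massera, Kurzweil; see [7]). *Let $f$ be $C^1$. If ODE (3) has a LF, then it is LAS. If it is LAS, then it has a $C^\infty$ LF.*

The first assertion also holds for functions that are continuous at the origin and $C^1$ elsewhere.

*b) Choosing the quadratic variables:* Let $A=Df(0)$. Throughout, $A$ has no eigenvalue with positive real part, as stability requires. It has $k\ge1$ eigenvalues on the imaginary axis, counted with multiplicity, and $E_c$ is the associated real invariant subspace.

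We fix any splitting $x=(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$ for which $E_c$ is a graph $\{z=Ly\}$. Reordering the state variables always achieves this, since a basis matrix of $E_c$ has $k$ independent rows. Partition $f=(f_1,f_2)$ and $A=(A_{ij})$ accordingly. In the variables $(y,z-Ly)$ the matrix $A$ becomes
$$\tilde A=\begin{bmatrix}A_c&A_{12}\\0&A_s\end{bmatrix},\qquad A_c=A_{11}+A_{12}L,\quad A_s=A_{22}-LA_{12}.\tag{4}$$
The spectrum of $A_c$ lies on the imaginary axis and $A_s$ is Hurwitz. Let $P\succ0$ solve
$$PA_s+A_s^\top P=-I.\tag{5}$$
The setting of [1] is the case $L=0$, $A_{12}=0$.

*c) The center manifold:* Let $f$ be $C^r$ with $1\le r<\infty$. The Center Manifold Theorem [11] provides a $C^r$ map $\eta$ with $\eta(0)=0$, $D\eta(0)=L$ and
$$f_2(y,\eta(y))=D\eta(y)f_1(y,\eta(y)).\tag{6}$$
We put $w=z-\eta(y)$. The *reduced ODE* is
$$\dot y=g(y):=f_1(y,\eta(y)).\tag{7}$$

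## IV. Converse Partially Quadratic LFs

The construction in [1] adds $w^\top Pw$ to a LF of the reduced ODE, and uses (2) to absorb a cross term. We start instead from a function of all the variables, and keep both its value and its $z$-derivative on the center manifold. The discarded part is of second order in $w$. Because the manifold is invariant, so is its time derivative.

**Lemma 1.** *Let $f$ be $C^r$, $1\le r<\infty$, let $U$ be any $C^{r+2}$ function, and let $\gamma>0$. For all large $\kappa$ there is a function $V=J(y)+z^\top H(y)+\kappa z^\top Pz$, with $J,H\in C^r$, such that*
$$V=U+w^\top Mw,\qquad-\dot V=-\dot U+w^\top Nw.\tag{8}$$
*Here $M,N$ are symmetric $C^{r-1}$ matrix functions with $M(0),N(0)\succ\gamma I$.*

*Proof:* By (6), $\dot w=f_2(y,z)-D\eta(y)f_1(y,z)$ vanishes when $w=0$. Hence $\dot w=C(x)w$, where
$$C(x)=\int_0^1\big(\partial_zf_2-D\eta(y)\,\partial_zf_1\big)(y,\eta(y)+tw)\,dt$$
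is $C^{r-1}$ and $C(0)=A_s$. Taylor's formula in $z$ gives
$$U=U(y,\eta(y))+\partial_zU(y,\eta(y))\,w+w^\top Q(x)w,$$
where $Q(x)=\int_0^1(1-t)\,\partial_z^2U(y,\eta(y)+tw)\,dt$ is $C^r$. Define
$$V=U(y,\eta(y))+\partial_zU(y,\eta(y))\,w+\kappa\,w^\top Pw.$$
Expanding $w=z-\eta(y)$ shows that $V$ has the stated form. The first identity in (8) holds with $M=\kappa P-Q$, which is $C^r$. Differentiating it gives the second, with
$$N=-(MC+C^\top M+\dot M).$$
Since $f(0)=0$ we have $\dot M(0)=0$. By (5),
$$M(0)=\kappa P-Q(0),\qquad N(0)=\kappa I+Q(0)A_s+A_s^\top Q(0).$$
Both exceed $\gamma I$ for large $\kappa$. ∎

**Theorem 2** (Unconditional existence of partially quadratic LFs). *Let $f$ be $C^r$, $1\le r<\infty$. ODE (3) is LAS if and only if it has a LF of the form (1) with $J,H\in C^r$ and $P$ given by (5).*

*Proof:* Sufficiency follows from Thm. 1. Conversely, let $U$ be a $C^\infty$ LF given by Thm. 1, and apply Lem. 1 with $\gamma=1$. Then $V(0)=0$, and near the origin
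$$V\ge U+|w|^2,\qquad\dot V\le\dot U-|w|^2.$$
So $V/\kappa$ is the required LF. A cutoff extends $J$ and $H$ to all of $\mathbb R^k$. ∎

*a) An illustrative example:* For $\dot y=z$, $\dot z=-z-y^3$ we have $L=0$ and $P=1/2$, and $A$ is not block diagonal. The function $V=\frac14\big(y^4+(y+z)^2+z^2\big)$ has the form (1) and satisfies $\dot V=-\frac12(y^4+z^2)$.

*b) Polynomial LFs:* From now on let $f$ be $C^\infty$. Fix an even $m\ge2$ and a center manifold of class $C^{m+2}$. Write $p\equiv q$ if $p-q=o(|x|^m)$. For $C^m$ functions this means $T_mp=T_mq$. It then implies $\dot p\equiv\dot q$, because $\nabla(p-q)=o(|x|^{m-1})$ and $f=O(|x|)$.

Lem. 3 in the Appendix supplies a $C^m$ map
$$\pi(x)=y-\Gamma(x)w,\qquad\dot\pi\equiv g\circ\pi,$$
where $\Gamma$ is a $C^m$ matrix function. We use it to lift functions from the center manifold.

**Lemma 2.** *Let $W$ be a polynomial in $y$ with $W(0)=0$, and let $\gamma>0$. There is a partially quadratic polynomial $V$ of degree at most $m$, whose matrix is a positive multiple of $P$, such that*
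$$V\equiv W\circ\pi+w^\top Mw,\qquad-\dot V\equiv-(\nabla W^\top g)\circ\pi+w^\top Nw.\tag{9}$$
*Here $M,N$ are symmetric and $C^m$, with $M(0),N(0)\succ\gamma I$.*

*Proof:* The polynomial $U=T_m(W\circ\pi)$ satisfies $U\equiv W\circ\pi$ and $\dot U\equiv(\nabla W^\top g)\circ\pi$. Apply Lem. 1 to $U$ with $r=m+2$. Let $V$ be the Taylor polynomial of degree $m$ of the resulting function, namely $T_mJ+z^\top T_{m-1}H+\kappa z^\top Pz$. Then (9) follows from (8). ∎

**Theorem 3** (Polynomial partially quadratic LFs). *For $f\in C^\infty$ and even $m\ge2$, the following are equivalent.*

1. *ODE (3) has a LF of order $m$.*
2. *The reduced ODE (7) has a LF of order $m$ in $\mathbb R_m[y]$.*
3. *ODE (3) has a LF of order $m$ that is a polynomial of degree at most $m$ of the form (1).*

*If $f$ is analytic and ODE (3) has an analytic LF, then these statements hold for some $m$.*

*Proof:* Let $U$ be as in 1) and put $W(y)=U(y,\eta(y))$. By (6), $\nabla W^\top g=\dot U(y,\eta(y))$. So $W$, and therefore $T_mW$, is a LF of order $m$ for (7). This proves 2).

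Let $W$ be as in 2), and apply Lem. 2 with $\gamma=1$. Then $V(0)=0$, and both $V$ and $-\dot V$ are at least $c|\pi|^m+|w|^2-o(|x|^m)$. Since $y=\pi+\Gamma w$ and $z=w+\eta(y)$, we have $|x|=O(|\pi|+|w|)$. This proves 3), which trivially implies 1).

The last assertion is Prop. 1(a) of the Appendix, applied to $U$ and $-\dot U$. ∎

## V. Using SOS to Find Partially Quadratic LFs

Let $f$ be a polynomial of degree at most $d$, where $d\ge2$. For a radius $R>0$, consider the following problem, in which no structure or degree bound is imposed.

$$\begin{aligned}&\text{Find a polynomial }V\text{ with }V(0)=0\text{ and SOS }s_0,\dots,s_3:\\&\qquad V-|y|^m=s_0+(R^2-|x|^2)s_1,\\&\qquad-\dot V-|y|^m=s_2+(R^2-|x|^2)s_3.\end{aligned}\tag{10}$$

Unlike the programs in [1], this one has a margin on $\dot V$, so that it certifies attraction as well as stability. A certificate with the usual margin $\varepsilon|x|^m$ solves (10) after scaling, since $|x|^m-|y|^m$ is SOS.

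We compare (10) with a semidefinite program that involves no radius and whose size depends only on $k$ and $m$.

$$\begin{aligned}&\text{Find }W\in\mathbb R_m[y]\text{ with }W(0)=0\text{ and }\sigma_1,\sigma_2\in\Sigma_{2m}[y]:\\&\qquad T_m\big(W-|y|^m-\sigma_1\big)=0,\\&\qquad T_m\big(-\nabla W^\top g-|y|^m-\sigma_2\big)=0.\end{aligned}\tag{11}$$

Only $T_mg$ enters (11). As usual, it is computed from (6) by solving linear equations degree by degree.

**Theorem 4** (SOS partially quadratic LFs). *Let $f$ be a polynomial of degree at most $d$, $d\ge2$, and let $m\ge2$ be even. The following are equivalent.*

1. *Problem (10) is feasible for some $R>0$.*
2. *Problem (11) is feasible.*
3. *There is a partially quadratic LF $V$, of order $m$ and degree at most $2m$, that solves (10) for every sufficiently small $R$, with $s_1=0$ and*
$$s_0,s_2,s_3\in\Sigma\big((d+1)m,\ \lfloor d/2\rfloor+1\big).$$

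*In particular each statement implies that ODE (3) is LAS, and the LF in 3) is SOS.*

*Proof:* Let $\mathcal S$ be the convex cone of functions $p$ such that $p\equiv\sigma$ for some SOS polynomial $\sigma$. Replacing each squared function by its Taylor polynomial shows that $\mathcal S$ contains all sums of squares of $C^m$ functions, and that we may take $\deg\sigma\le2m$. Two properties follow.

- Membership in $\mathcal S$ is preserved by composition with $C^m$ maps sending $0$ to $0$.
- If a vector $\theta$ and a symmetric matrix $G$ are $C^m$ and $G(0)\succ0$, then $\theta^\top G\theta=|G^{1/2}\theta|^2\in\mathcal S$.

Clearly 3) implies 1). If 1) holds, then $V-|y|^m$ and $-\dot V-|y|^m$ lie in $\mathcal S$. Composing with $y\mapsto(y,\eta(y))$ shows that $W=T_m\big(V(y,\eta(y))\big)$ solves (11). It remains to derive 3) from a solution $W$ of (11).

*Step 1: Lifting.* Let $Y(y)$ be the Kronecker power $y^{\otimes m/2}$. It contains every monomial of degree $m/2$, and $|Y(y)|^2=|y|^m$. Since $y=\pi+\Gamma w$, we can write $Y(y)=Y(\pi)+\Gamma_1w$ with $\Gamma_1$ of class $C^m$. The parallelogram law gives
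$$2|\pi|^m=|y|^m+|Y(\pi)-\Gamma_1w|^2-2|\Gamma_1w|^2.$$
Apply Lem. 2 to $4W$ with $\gamma=1+4\|\Gamma_1(0)\|^2$, and call the result $V_0$. The matrices $M-4\Gamma_1^\top\Gamma_1-I$ and $N-4\Gamma_1^\top\Gamma_1-I$ are positive definite at $0$. By (9) and (11), both $V_0$ and $-\dot V_0$ therefore belong to
$$\mathcal K:=2|y|^m+|w|^2+\mathcal S.$$

Let $p\in\mathcal K$ be any polynomial with $p(0)=0$. Then $p\ge c|x|^m$, so $\nabla p(0)=0$. Also $p(0,z)\ge|z|^2-o(|z|^2)$, so $\partial_z^2p(0)\succ0$. Finally, for every polynomial map $\zeta$ with $\zeta(0)=0$,
$$p(y,\zeta(y))\equiv2|y|^m+\sigma(y)\quad\text{for some }\sigma\in\Sigma_{2m}[y].\tag{12}$$

*Step 2: Making the LF SOS.* Completing the square gives
$$V_0=V_0(y,\zeta_0(y))+\kappa\,(z-\zeta_0(y))^\top P(z-\zeta_0(y)),$$
where $\zeta_0$ is a polynomial map of degree less than $m$ with $\zeta_0(0)=0$. Use (12) to replace the first term, and put
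$$V=2|y|^m+\sigma(y)+\kappa\,(z-\zeta_0(y))^\top P(z-\zeta_0(y)).$$
This polynomial is partially quadratic of degree at most $2m$, and $s_0:=V-|y|^m\in\Sigma(m,1)$. Since $V\equiv V_0$, both $V$ and $-\dot V$ lie in $\mathcal K$. Thus $V$ is a LF of order $m$.

*Step 3: Certifying the derivative.* We use a polynomial version of the Morse lemma with parameters. Let $p=-\dot V$. It has degree at most $2m+d-1$. Since $\nabla V$ is affine in $z$, it has degree at most $d+1$ in $z$.

By the implicit function theorem, $\partial_zp(y,z)=0$ defines $z$ as an analytic function of $y$ vanishing at $0$. Let $\zeta$ be its Taylor polynomial of degree $m/2$, and let $v=z-\zeta(y)$. Then
$$p=p(y,\zeta(y))+\partial_zp(y,\zeta(y))\,v+v^\top S(x)v,$$
where $S=\int_0^1(1-t)\,\partial_z^2p(y,\zeta(y)+tv)\,dt$ is a polynomial matrix with $S(0)\succ0$.

By (12), for some $\sigma'\in\Sigma_{2m}[y]$ the polynomial $p(y,\zeta(y))-2|y|^m-\sigma'$ has only monomials of degree greater than $m$. So it equals $Y^\top G_1Y$ for a symmetric polynomial matrix $G_1(y)$ with $G_1(0)=0$. Likewise $\partial_zp(y,\zeta(y))$ has only monomials of degree greater than $m/2$, so it equals $2Y^\top G_2(y)$ with $G_2(0)=0$. Hence
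$$p-|y|^m=\sigma'+\begin{bmatrix}Y\\v\end{bmatrix}^\top G\begin{bmatrix}Y\\v\end{bmatrix},\qquad G=\begin{bmatrix}I+G_1&G_2\\G_2^\top&S\end{bmatrix},\quad G(0)\succ0.$$

Substituting $\zeta$ for one factor $z$ raises the degree by at most $m/2-1$. So the entries of $G$ can be taken to have degree at most
$$2m+d-1+(d+1)(m/2-1)\le2dm,$$
and degree at most $d-1\le2\lfloor d/2\rfloor$ in $z$. Apply Lem. 4 of the Appendix with $a=dm$ and $b=\lfloor d/2\rfloor$, and substitute $\theta=(Y,v)$. The entries of this vector have degree at most $m/2$ and are affine in $z$. This gives $s_2$ and $s_3$ with the stated bounds. ∎

For fixed $k,d,m$, the Gram matrices in 3) have $O(n^{\lfloor d/2\rfloor+1})$ rows. For quadratic and cubic vector fields this is $O(n^2)$, with an exponent independent of $m$. An unstructured SOS polynomial of degree $m$ has a Gram matrix with on the order of $n^{m/2}$ rows.

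**Corollary 1.** *Let $f$ be a polynomial and $k\le2$. If ODE (3) has a LF of order $m$, then the statements of Thm. 4 hold for this $m$. They hold for some $m$ if and only if the ODE has an analytic LF.*

*Proof:* Take $W$ from statement 2) of Thm. 3. Scale it so that the polynomials $W-|y|^m$ and $T_m(-\nabla W^\top g)-|y|^m$ are nonnegative near $0$. By Prop. 1(b) both lie in $\mathcal S$, so (11) is feasible. The second claim now follows from Thms. 3 and 4. ∎

We next determine when stability alone is enough. The existence of polynomial LFs in the two cases below is classical [3], and we include a proof for completeness. Examples without analytic LFs were known for particular linearizations [7]–[10]. The theorem adds the SOS certificate and covers every linearization.

**Theorem 5** (Linearizations for which the SOS test is complete). *Let $A$ have no eigenvalue with positive real part, and let $k\ge1$. The following are equivalent.*

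1. *Either $k=1$, or $k=2$ and $A$ has eigenvalues $\pm i\omega$ with $\omega>0$.*
2. *For every LAS polynomial ODE with linearization $A$, the statements of Thm. 4 hold for some $m$.*
3. *Every LAS polynomial ODE with linearization $A$ has an analytic LF.*

*Proof:* Clearly 2) implies 3), and Lem. 5 of the Appendix shows that 3) implies 1). Assume 1), and let $f$ be a LAS polynomial vector field with linearization $A$.

We first choose $m$ using a return map. Let $E_s$ be the stable subspace of $A$ and fix $0\ne e_0\in E_c$. Put $t_0=1$ if $k=1$, and $t_0=2\pi/\omega$ if $k=2$. For $v\in E_s$, the map
$$\Phi(\rho,v,t)=\rho^{-1}\phi\big(\rho(e_0+v),t\big)-(e_0+v)$$
extends analytically to $\rho=0$, where it equals $(e^{tA}-I)(e_0+v)$. At $(0,0,t_0)$ it vanishes, its $v$-derivative is an automorphism of $E_s$, and its $t$-derivative is $Ae_0$. If $k=2$, then $e_0$ and $Ae_0$ span $E_c$. The implicit function theorem therefore solves $\Phi\in\mathbb Re_0$ for $v$ when $k=1$ (keeping $t=t_0$), and for $(v,t)$ when $k=2$. We obtain analytic functions with
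$$\phi(x(\rho),t(\rho))=x(\rho)+\delta(\rho)e_0,\quad x(\rho)=\rho e_0+O(\rho^2),\quad\delta(\rho)=O(\rho^2).\tag{13}$$
If $\delta$ vanished identically, there would be nonzero periodic points arbitrarily near the origin, contradicting LAS. So $\delta$ vanishes to a finite order $\mu$. Fix an even $m\ge\mu+1$.

Let $q$ be a positive definite quadratic form conserved by $\dot y=A_cy$. If $k=1$, put $W=q$. If $k=2$, then in polar coordinates adapted to $q$ the operator $p\mapsto\nabla p^\top A_cy$ is $\omega\partial_\vartheta$. On forms of a given degree, its range consists of those with zero angular mean. We can thus choose $W=q+W_3+\dots+W_m$, one degree at a time, so that $T_m(\nabla W^\top g)$ is a polynomial in $q$. In both cases let $\psi=T_m(\nabla W^\top g)$.

Suppose $\psi=0$. Then $U=W\circ\pi$ satisfies $\dot U\equiv0$, so $U$ changes by $o(\rho^m)$ along the arc in (13). However, $\nabla U(0)=0$, and the quadratic part $U_2$ of $U$ equals $q(y)$ on $E_c$. So the change equals
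$$\big(2U_2(e_0)+o(1)\big)\rho\,\delta(\rho),\qquad U_2(e_0)>0.$$
This has exact order $\mu+1\le m$, a contradiction. Hence $\psi\ne0$.

If the lowest homogeneous part of $\psi$ were not negative definite, it would be positive on a half-line ($k=1$) or on the punctured plane ($k=2$). These sets are locally invariant for (7), which inherits LAS from (3). The positive function $W$ would then increase along a solution tending to $0$, which is impossible. So $W$ is a LF of order $m$ for (7), and Thm. 3 and Cor. 1 give 2). ∎

## VI. Examples

**Example 1** (Hypothesis (2) can fail). Consider the $C^\infty$ system
$$\dot y=e^{-1/|y|^2}By,\qquad\dot z=-z+|y|^2,\qquad B=\begin{bmatrix}-1&12\\0&-1\end{bmatrix}.$$
The $y$-equation is the reduced ODE, and has the same orbits as $\dot y=By$. The system is LAS, so Thm. 2 applies.

Suppose a LF $W$ satisfies (2). Put $a(\rho)=\max_{|y|=\rho}|\nabla W(y)|$ and $\beta(\rho)=\int_0^\rho a$. Then $0<W(y)\le\beta(|y|)$ for $y\ne0$, and for some $c>0$,
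$$c\,a(|y|)^2\le-\nabla W^\top g\le a(|y|)\,|g(y)|.$$
It follows that $\beta(\rho)\le e^{-1/\rho^2}$ for small $\rho$.

Since $12/e>4$, the solution starting at $(0,\rho)$ reaches norm $4\rho$, and for small $\rho$ it does so at speed at most $1$. Integrating the left inequality along it gives $c\int_\rho^{4\rho}a^2\le\beta(\rho)$. By the Cauchy–Schwarz inequality, for small $\rho$,
$$\beta(4\rho)\le\beta(\rho)+\sqrt{3\rho\beta(\rho)/c}\le\sqrt{\beta(\rho)}.$$
Iterating, $\beta(\rho)\le\beta(4^{-j}\rho)^{2^{-j}}\le e^{-8^j/\rho^2}$ for all $j$. This contradicts $\beta(\rho)>0$.

**Example 2** (The $C^1$ assumption is needed). Consider
$$\dot y=-y^5,\qquad\dot z=-z+\frac{4y^4z}{y^4+z^2},$$
where the fraction is $0$ at the origin. The fraction is at most $2y^2$ in absolute value and has locally bounded partial derivatives. So the system is LAS, locally Lipschitz and everywhere differentiable, with $A=\operatorname{diag}(0,-1)$. On $z=\pm y^2$ we have $\dot z=\pm y^2$. Every $C^1$ function (1) with $P>0$ therefore satisfies
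$$\dot V(y,y^2)+\dot V(y,-y^2)=4Py^4-2J'(y)y^5>0$$
for small $y\ne0$, and is not a LF.

**Example 3** (The degree in Thm. 3 is optimal). For even $m\ge4$, consider
$$\dot y_1=-y_2-y_1^{m-1},\qquad\dot y_2=y_1.$$
Let $c>0$ be the mean of $2y_1^m$ on the unit circle. Choose a form $p$ of degree $m$ with $\partial_\vartheta p=2y_1^m-c|y|^m$. Then $|y|^2+p$ is a LF of order $m$.

Suppose $U$ is a polynomial LF of degree less than $m$. Then $\dot U=\partial_\vartheta U-y_1^{m-1}\partial_{y_1}U$, and the last term is $O(|y|^m)$. If $\partial_\vartheta U\ne0$, its lowest homogeneous part would be nonpositive with zero angular mean, which is impossible. So $\partial_\vartheta U=0$ and $\dot U$ vanishes on $y_1=0$, a contradiction. Appending $\dot z=-z$ gives an example in any higher dimension.

## VII. Conclusion

Partially quadratic LFs certify the local asymptotic stability of every $C^1$ system that has this property. For polynomial systems, restricting the strict SOS test to them loses no feasibility on small balls, and the SOS multipliers can be given low degree in the quadratic variables as well. The results do not estimate the radius of these balls and do not address global stability. Cor. 1 is proved only for $k\le2$.

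## Appendix

**Proposition 1** (Known results).

(a) *(Łojasiewicz; see [12].) An analytic function that is positive on a punctured neighbourhood of $0$ is at least $c|x|^m$ near $0$, for some $c>0$ and all large $m$.*

(b) *([13].) A nonnegative analytic germ in at most two variables is a sum of squares of analytic germs.*

(c) *([14].) A $C^1$ system $\dot x_j=F_j(x_j,\dots,x_l)$, $j=1,\dots,l$, is LAS if each system $\dot x_j=F_j(x_j,0,\dots,0)$ is LAS.*

(d) *([15].) A smooth semialgebraic function on an open semialgebraic set has finitely many critical values.*

The next lemma is a finite-order form of the standard decoupling of center and stable variables; compare [16].

**Lemma 3.** *Let $f$ be $C^\infty$ and let $\eta$ be $C^{m+2}$. There is a map $\pi=y-\Gamma w$, with $\Gamma$ polynomial in $(y,w)$, such that $\dot\pi\equiv g\circ\pi$.*

*Proof:* Use $x=(y,w)$ as coordinates. The vector field is then $C^{m+1}$, has linear part $\tilde A$, and leaves $w=0$ invariant. Let $\mathcal H_j$ be the space of homogeneous polynomial maps $\mathbb R^n\to\mathbb R^k$ of degree $j$ that vanish on $w=0$.

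For any $\pi\in y+\mathcal H_1+\dots+\mathcal H_m$, the residual $\dot\pi-g\circ\pi$ vanishes on $w=0$. Its Taylor term of degree $j\le m$ thus lies in $\mathcal H_j$. Adding $p\in\mathcal H_j$ to $\pi$ changes the residual by $\mathcal Lp+O(|x|^{j+1})$, where
$$\mathcal Lp=Dp\,\tilde Ax-A_cp\in\mathcal H_j.$$
We have $(e^{t\mathcal L}p)(x)=e^{-tA_c}p(e^{t\tilde A}x)\to0$ as $t\to\infty$. Indeed, each monomial of $p$ contains a component of $w$, which decays exponentially, while all other factors grow at most polynomially. So $\mathcal L$ is invertible on $\mathcal H_j$, and the terms of degree $1,\dots,m$ of the residual can be removed in turn. ∎

**Lemma 4.** *Let $a\ge b\ge1$ be integers, and let $\mathcal B$ be the set of monomials of degree at most $a$ and of degree at most $b$ in $z$. Let $G$ be a symmetric polynomial matrix of degree at most $2a$ and of degree at most $2b$ in $z$, with $G(0)\succ0$. For every small $R>0$,*
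$$\theta^\top G(x)\theta=\tau_0+(R^2-|x|^2)\tau_1,$$
*where $\tau_0,\tau_1$ are sums of squares of linear combinations of the products $\theta_i\mu$, $\mu\in\mathcal B$.*

*Proof:* Let $\mathcal C$ be the cone of such right-hand sides with $R=1$. By scaling, it suffices to show that $\theta^\top G(Rx)\theta\in\mathcal C$.

Write $\mu\in\mathcal B$ as $x_{i_1}\cdots x_{i_l}$ with the $y$-variables first, and put $\mu_j=x_{i_1}\cdots x_{i_{j-1}}$. Then $\mu_j$ and all $\mu_jx_i$ lie in $\mathcal B$, and
$$1-\mu^2=\sum_{j=1}^l\mu_j^2\Big(1-|x|^2+\sum_{i\ne i_j}x_i^2\Big).$$
Hence, for $\mu,\nu\in\mathcal B$,
$$\theta_i^2+\theta_j^2\pm2\theta_i\theta_j\mu\nu=(\theta_i\mu\pm\theta_j\nu)^2+\theta_i^2(1-\mu^2)+\theta_j^2(1-\nu^2)\in\mathcal C.$$
Every monomial of $G$ is such a product $\mu\nu$: list its variables with the $z$-variables first, and assign them alternately to $\mu$ and $\nu$. The coefficients of $G(Rx)-G(0)$ are $O(R)$. So for some $K$ and all $R\le1$,
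$$\theta^\top\big(G(Rx)-G(0)\big)\theta+KR|\theta|^2\in\mathcal C.$$
For small $R$ we also have $\theta^\top(G(0)-KR\,I)\theta\in\mathcal C$. Adding the two proves the lemma. ∎

The last lemma uses the method of [7], [8]: build a system around a non-analytic LF, then examine the lowest-order part of a hypothetical analytic one.

**Lemma 5.** *If $A$ is as in Thm. 5 and its statement 1) fails, then some LAS polynomial ODE with linearization $A$ has no analytic LF.*

*Proof:* By the real Jordan form, $A$ has an invariant subspace on which it takes one of the following forms.

- (a) $\dot u=B_1u$, $\dot v=B_2v$, with $B_1,B_2$ skew-symmetric of size one or two.
- (b) $\dot u=i\omega u+v$, $\dot v=i\omega v$, with $u,v\in\mathbb C$.
- (c) $\dot u=v$, $\dot v=0$, with $u,v\in\mathbb R$.

It suffices to give an example on this subspace. To extend it, put $A$ in block upper triangular form with this block first and every other diagonal block skew-symmetric or Hurwitz. Add $-|x_j|^2x_j$ to the equation of each other block $x_j$. The result is LAS by Prop. 1(c). The subspace remains invariant, so any analytic LF would restrict to it.

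In each case we give $u,v$ positive weights $\alpha_1,\alpha_2$, and write
$$\Delta_\varepsilon(u,v)=(\varepsilon^{\alpha_1}u,\varepsilon^{\alpha_2}v),\qquad\mathcal E(u,v)=(\alpha_1u,\alpha_2v).$$
For a hypothetical analytic LF $U$, let $U_0\ne0$ be the part of its Taylor series of lowest weight $\nu>0$. Thus $\varepsilon^{-\nu}U\circ\Delta_\varepsilon\to U_0$ as $\varepsilon\to0$.

*Cases (a) and (b).* Use the following data.

| Case | $X$ | $h$ | $\ell$ | Weights |
|---|---|---|---|---|
| (a) | $(B_1u,\ B_2v)$ | $\lvert u\rvert^2+\lvert v\rvert^2$ | $\lvert v\rvert^2$ | $\frac12,\frac12$ |
| (b) | $(i\omega u+v,\ i\omega v-\lvert u\rvert^2u)$ | $(\lvert u\rvert^4+2\lvert v\rvert^2)^3$ | $(\operatorname{Im}\bar uv)^4$ | $\frac1{12},\frac16$ |

In both cases $h$ and $\ell$ are first integrals of $X$ of weight one, $h$ is positive definite, and $\ell\ge0$. In real coordinates put
$$\chi=\ell/h,\qquad Z=h\nabla\ell-\ell\nabla h=h^2\nabla\chi,\qquad\lambda=|Z|^2,$$
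$$f=X+(2\ell+h^2)\big(hZ-(\nabla h^\top Z)\,\mathcal E\big)+(\lambda-h^5)\,\mathcal E.$$
This polynomial vector field has the same linearization as $X$. From $\nabla h^\top\mathcal E=h$ and $\nabla\chi^\top\mathcal E=0$ we get
$$\dot h=(\lambda-h^5)h,\qquad\dot\chi=(2\chi+h)\lambda.\tag{14}$$
Away from the origin, $F=h^2/(\chi+h)$ is smooth and satisfies $0<F\le h$ and
$$\dot F=-h^5\,\frac{2\chi+h}{\chi+h}\,F<0.$$
So the ODE is LAS.

The function $\chi$ takes both zero and positive values on the punctured space, which is connected. By Prop. 1(d) there is $\chi_*>0$ such that $\lambda>0$ on $\{0<\chi\le\chi_*\}$. The set $\Omega=\{0<\chi<\chi_*\}$ is open, nonempty and invariant under $\Delta_\varepsilon$.

Fix $x\in\Omega$ with $h(x)=1$, and let $0<\tau<\chi(x)$. Each component of $Z$ is weighted homogeneous of weight less than $2$. By compactness of $\{h=1,\ \tau\le\chi\le\chi_*\}$, there is $c_\tau>0$ with $\lambda\ge c_\tau h^4$ on $\{h\le1,\ \tau\le\chi\le\chi_*\}$. Where in addition $h\le\min(\tau,c_\tau/2)$, Eq. (14) gives
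$$\tfrac{d}{dt}\log h\ge\lambda/2,\qquad0<\tfrac{d}{dt}\log\chi\le3\lambda.$$

Follow the solution through $\Delta_\varepsilon x$ backward in time, for small $\varepsilon$. As long as $\chi\ge\tau$, none of $h$, $\chi$ and $h^6/\chi$ increases. Either $\chi$ reaches $\tau$, or the bound $\frac d{dt}\log h\ge c_\tau h^4/2$ forces $h\to0$. In both cases we arrive at a point $x'$ with $h(x')\le\varepsilon(\tau/\chi(x))^{1/6}$.

Near the origin $|U|\le Kh^\nu$, with $K$ independent of $\tau$ and $\varepsilon$. Hence
$$0<U(\Delta_\varepsilon x)\le U(x')\le K\varepsilon^\nu\big(\tau/\chi(x)\big)^{\nu/6}.$$
Divide by $\varepsilon^\nu$, let $\varepsilon\to0$, and then let $\tau\to0$. This gives $U_0(x)=0$. So the polynomial $U_0$ vanishes on $\Omega$, a contradiction.

*Case (c).* Use the weights $1,2$, and put
$$X=(v+u^2,\ 2uv-2u^3),\qquad f=X-(u^2+v^2)\,\mathcal E.$$
Along $X$, the function $\xi=u^2+iv$ has derivative $2u(1-i)\xi$. So $F=|\xi|e^{\arg\xi}$, with $\arg\xi\in[-\pi/2,\pi/2]$, is a first integral of $X$. It is positive and smooth away from the origin, and has weight $2$. Along $f$ we get $\dot F=-2(u^2+v^2)F$, so the ODE is LAS.

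The term of weight $\nu+1$ in $\dot U$ is $\nabla U_0^\top X$, and there is no lower term. Hence $\nabla U_0^\top X\le0$. The positive level sets of $F$ are closed curves containing no zero of $X$, so they are periodic orbits of $X$, and $U_0$ is constant on each. Therefore $U_0=cF^{\nu/2}$ with $c\ne0$. But $U_0(0,v)$ is a monomial, so $|U_0(0,1)|=|U_0(0,-1)|$, whereas $F(0,\pm1)=e^{\pm\pi/2}$. This is a contradiction. ∎
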